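# Feature-Based Dynamic Matching with Nonstationary Demand: Optimal Regret from One Sample per Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform holds $n$ supply units and assigns one to each of $n$ sequentially arriving customers. Both sides have bounded feature vectors in $\mathbb R^d$, and match quality is $-\|x-y\|^p$ with $p\ge1$, or $\langle x,y\rangle$. Chen, Kanoria, Kumar and Zhang bound the regret of their SOAR policy when demand and supply are i.i.d. and $\Theta(n^2)$ demand samples are available. We obtain the same rates when demands are independent with arbitrary, unknown, time-varying distributions, supply is arbitrary, and the platform has one time-stamped sample per period. For the dot product the regret per match is $O(n^{-1/2})$ for $d\le3$, $O(n^{-1/2}\log n)$ for $d=4$, and $O(n^{-2/d})$ for $d\ge5$, with constants polynomial in $d$. For time-varying demand these rates are optimal, including the logarithm, even if the distributions are known. The time-varying variant of SOAR can have regret bounded away from zero. Given a demand simulator, we also obtain these rates against the best online policy when the horizon is an independent random variable, bounded by $n$, with any known law.

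**Keywords:** dynamic matching, nonstationary demand, single-sample policies, regret analysis

## 1 Introduction

The customers of a matching platform change over the day. Morning and evening requests come from different places and call for different skills. A platform with a limited pool of providers must anticipate these changes, and its data may amount to a single comparable day.

Chen, Kanoria, Kumar and Zhang [2023], henceforth CKKZ, study the stationary version of this problem. Their policy SOAR simulates the remaining demand at each arrival and follows an optimal assignment for the simulated market. For quality $-\|x-y\|^p$ and i.i.d. demand and supply with bounded supports, their Theorem 2 bounds the regret by a constant times $\rho_n(d,p\wedge2)$, where

$$
\rho_n(d,\alpha)=\begin{cases}n^{-1/2},&d<2\alpha,\\ n^{-1/2}\log n,&d=2\alpha,\\ n^{-\alpha/d},&d>2\alpha.\end{cases}
$$

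The dot product corresponds to $p=2$. Their proof needs the current customer to be exchangeable with the future ones, and they treat time-varying demand only numerically. This leads to our question:

*What regret is achievable when each period has its own unknown demand distribution, and the platform has seen one draw from each?*

### 1.1 Main Contribution

(i) *A single-sample policy.* Time-varying SOAR can have regret $1/8-o(1)$, already for $d=1$ (Proposition 1). We introduce Sample-Price-Aggregate-Route (SPAR). It matches the samples to supply once, uses prices to build a hierarchy of demand types, and routes each customer to a sample through that hierarchy.

(ii) *The stationary rates without stationarity.* For independent demands and arbitrary supply, SPAR has regret $O(d\,\rho_n(d,\alpha))$ whenever demand features lie in the unit ball and quality is $\alpha$-smooth in them, $0<\alpha\le2$ (Theorem 2). This covers every quality function in Theorem 2 of CKKZ. It removes both assumptions of identical distribution, uses $n$ samples in place of $\Theta(n^2)$, and replaces a constant exponential in $d$ by a polynomial one.

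(iii) *Matching lower bounds.* For $-\|x-y\|^p$ and $\langle x,y\rangle$, no policy improves on these rates under time-varying demand (Theorem 3). This includes the logarithm at $d=2\alpha$. The hard instance is nonstationary, so it says nothing about whether that logarithm is needed for i.i.d. demand.

(iv) *Random horizons.* CKKZ leave open the case of a horizon with large variance. Suppose quality is smooth in the supply features and a simulator is available. For any independent horizon $N\le n$ with known law, we lose at most $O(dn\rho_n)$ in total against the best online policy (Corollary 2).

Table 1: Worst-case regret for $\langle x,y\rangle$, with $\rho_n=\rho_n(d,2)$.

| Policy | Demand | Supply | Samples | Regret |
|---|---|---|---|---|
| SOAR (CKKZ) | i.i.d. | i.i.d. | $\Theta(n^2)$ | $O(\rho_n)$ |
| Time-varying SOAR (Proposition 1) | independent | i.i.d. | $\Theta(n^2)$ | $\Omega(1)$ |
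| SPAR (Theorem 2) | independent | arbitrary | $n$ | $O(\rho_n)$ |
| Any policy (Theorem 3) | independent | i.i.d. | known laws | $\Omega(\rho_n)$ |

### 1.2 Related Literature

**Stochastic online metric matching.** Kanoria [2022] analyzes a hierarchical policy for uniform points. Gupta et al. [2019], Yang and Yu [2024], Fan and Kang [2026] and Fakcharoenphol et al. [2026] study arbitrary servers with i.i.d. requests.

The closest work for non-identical requests is Li, Vitercik and Yang [2025], who use one sample per request under Euclidean distance. Their cost bounds essentially give our upper rate for $p=1$, $d\ne2$. We follow them, and Yang and Yu, in matching samples to supply offline and customers to samples online. That reduction uses the triangle inequality and pays the distance from each customer to its sample, typically $n^{-1/d}$ in high dimension. Reaching $n^{-2/d}$ requires a substitute for the triangle inequality, which is our main technical step.

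**Dynamic resource allocation.** Ghuge, Singla and Wang [2025] obtain near-optimal single-sample policies when every resource has a large budget. Like them, we split the sample at random and track cumulative consumption. Feng et al. [2026] and Xu et al. [2026] also study nonstationary allocation from a single sample. Our problem has $n$ distinct resources of capacity one. For random horizons we use survival-probability weights, as in Bai et al. [2023] and Aouad and Ma [2022], and proposals from simulated optima, as in Ezra et al. [2020].

**Optimal transport and convex geometry.** The offline rates for i.i.d. points are known [Manole and Niles-Weed 2021, Hundrieser et al. 2022]. They rest on the entropy bound of Bronshtein [1976]; Appendix B redoes that argument to track the dimension. Our cells resemble Macbeath regions [see Arya et al. 2023]. We build them from the log-Laplace transform, as used by Bubeck and Eldan [2015], and the parametrization of monotone maps of Minty [1962]. The routing rule adapts the furthest-in-future rule of Belady [1966].

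### 1.3 Notation

$\mathbb B_r$ is the closed Euclidean ball of radius $r$ about $0\in\mathbb R^d$, and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes absolute constants, and $C_\alpha$ constants depending only on $\alpha$. We take $n\ge2$ and break ties by fixed measurable rules.

### 1.4 Organization

Section 2 gives the model. Section 3 presents SPAR and a guarantee for general quality functions. Section 4 states the rates, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Model

Let $\varphi:\mathcal X\times\mathcal Y\to\mathbb R$ be a known, bounded, measurable quality function. The supply units $Y_j\sim Q_j$, $j=1,\dots,n$, are observed at time $0$. The $Q_j$ may be point masses, so any fixed supply is allowed. In period $t$ a demand $X_t\sim P_t$ arrives and is irrevocably given an unused unit $Y_{\pi_t}$.

The platform does not know the distributions. At time $0$ it receives one sample $\hat X_t\sim P_t$ for each $t$, labelled by $t$. All of these variables are independent.

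**Benchmark.** Let $\bar P=\frac1n\sum_tP_t$ and $\bar Q=\frac1n\sum_jQ_j$. The policy, hindsight and fluid values are

$$
U_n(\pi)=\frac1n\mathbb E\sum_t\varphi(X_t,Y_{\pi_t}),\qquad
U_n^{\mathsf H}=\frac1n\mathbb E\max_\sigma\sum_t\varphi(X_t,Y_{\sigma(t)}),\qquad
U^{\mathsf F}=\sup_\gamma\int\varphi\,d\gamma,
$$

where $\sigma$ ranges over permutations and $\gamma$ over couplings of $\bar P$ and $\bar Q$. The law of a uniformly chosen matched pair is such a coupling, so $U_n(\pi)\le U_n^{\mathsf H}\le U^{\mathsf F}$. We define

$$\mathrm{Reg}_n(\pi)=U^{\mathsf F}-U_n(\pi).$$

In the i.i.d. case, $U^{\mathsf F}$ is the benchmark in Theorem 2 of CKKZ.

Fix $x_0\in\mathcal X$. Subtracting $\varphi(x_0,y)$ from $\varphi(x,y)$ shifts all three values equally. In the upper bounds we therefore assume $\varphi(x_0,\cdot)=0$.

## 3 SPAR: Algorithmic Principle and Performance Analysis

### 3.1 Insufficiency of Re-solving

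Time-varying SOAR [CKKZ, Appendix L.3] draws fresh demands from $P_{t+1},\dots,P_n$ in period $t$. It optimally assigns these and $X_t$ to the remaining supply, and implements the match of $X_t$.

**Proposition 1 (Failure of time-varying SOAR).** *Let $\varphi(x,y)=xy$, let supply be i.i.d. uniform on $\{0,1\}$, and let $n=4m$. There are distributions $P_t$ on $[-1,1]$ for which time-varying SOAR has regret at least $1/8-n^{-1/2}$.*

*Proof.* Choose $1/2\le a_1<\dots<a_{2m}<1$. Let $X_t=(-1)^ta_t$ for $t\le2m$, and let the last $2m$ demands be uniform on $\{-1,1\}$. Exactly half the mass of $\bar P$ is positive. Coupling that half with $y=1$ gives $nU^{\mathsf F}\ge3m/2$.

Let $q_t$ be the probability that period $t$ receives a $1$. Fix an odd $t<2m$. Let $R$ be the number of ones left before period $t$, and $k$ the number of even periods in $(t,2m]$. In both periods $t$ and $t+1$, a future demand exceeds the current one exactly when it is positive, and none equals it.

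Hence period $t$ receives a $1$ exactly when $k+W<R$, and period $t+1$ receives a $1$ only if $k-1+W'<R$. Here $W,W'\sim\mathrm{Bin}(2m,1/2)$ are the simulated counts of $+1$, and each is independent of $R$. Thus $q_{t+1}-q_t\le\max_i\mathbb P(W=i)\le m^{-1/2}$, and the two periods earn

$$a_{t+1}q_{t+1}-a_tq_t\le m^{-1/2}+a_{t+1}-a_t.$$

The first $2m$ periods therefore earn at most $\sqrt m+1/2$ in expectation. The rest earn at most $m$, and the claim follows. ∎

### 3.2 Sample, Price, Aggregate, Route (SPAR) Principle

#### 3.2.1 Policy Description

For supply points $y_j$ with prices $\lambda_j$, define the *surplus* and the *reduced cost*

$$
f_\lambda(x)=\max_j\,[\varphi(x,y_j)-\lambda_j],\qquad c_\lambda(x,j)=f_\lambda(x)+\lambda_j-\varphi(x,y_j)\ge0. \tag{1}
$$

We group demands whose reduced costs are comparable for every supply unit.

**Definition 1.** A *$(K_\ell,\delta_\ell)_{\ell=0}^L$-hierarchy* for $c_\lambda$, with $L\ge1$, is a sequence of successively finer measurable partitions $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots,\mathcal C_L$ with $|\mathcal C_\ell|\le K_\ell$, such that

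$$
c_\lambda(x',j)\le5\,c_\lambda(x,j)+\delta_\ell\quad\text{for all } j,\text{ whenever } x,x'\text{ share a cell of }\mathcal C_\ell. \tag{2}
$$

The multiplicative slack in (2) is essential. Without it, the dot product would in general need order $\delta^{-d}$ cells at tolerance $\delta$. With it, order $\delta^{-d/2}$ cells suffice (Proposition 2).

**Routing.** View the cells as a rooted tree. We are given *slots*, each with a location and an integer time stamp. Equally many *requests* arrive at distinct integer times. Each non-root cell $v$ keeps its own list $T_v$, which initially holds the slots located in $v$.

A request starts at the root. At a non-leaf cell $w$ it proceeds as follows.

- **(a)** If it lies in a child $v$ of $w$ with $T_v\ne\emptyset$, it removes an earliest-stamped entry of $T_v$ and moves to $v$.
- **(b)** Otherwise, it removes a latest-stamped entry among all lists of children of $w$, and moves to the child that held this entry.

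The request receives the slot removed from the leaf list. The entries it removes at different depths need not be the same slot.

Between requests, $|T_w|$ equals the total length of the lists of the children of $w$. At the root, this total equals the number of remaining requests. So the procedure never gets stuck, and it produces a bijection.

**Algorithm 1 (SPAR).**

1. *Sample.* Compute an optimal assignment $\sigma$ of $\hat X_1,\dots,\hat X_n$ to the supply. Split the periods into two groups by independent fair coins.
2. *Price.* For each group $A$, choose $\lambda^A\in\mathbb R^n$ to minimize
$$\sum_j\lambda_j+\frac n{|A^c|}\sum_{s\in A^c}f_\lambda(\hat X_s).$$
This is the dual of a transportation problem. If $A^c=\emptyset$, take $\lambda^A=0$.
3. *Aggregate.* For each group $A$, build a hierarchy for $c_{\lambda^A}$ from the supply and $\lambda^A$ alone. For each $s\in A$, create a slot with location $\hat X_s$ and stamp $s$.
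4. *Route.* Route $X_t$ in the hierarchy of its group. If it receives slot $s$, assign it $Y_{\sigma(s)}$.

#### 3.2.2 Meta Performance Analysis

Let $\mathcal F$ be the class of all functions $f_\lambda$ in (1), over finite families of points of $\mathcal Y$ and prices, that satisfy $f_\lambda(x_0)=0$. With independent uniform signs $\zeta_t$, put

$$\mathcal R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_t\zeta_tf(x_t)\Big|.$$

If $|\varphi|\le M$, then $|f|\le M$ for all $f\in\mathcal F$.

**Theorem 1 (Meta performance of SPAR).** *Let $|\varphi|\le M$. Suppose that for every supply list and price vector, $c_\lambda$ has a measurably chosen $(K_\ell,\delta_\ell)_{\ell=0}^L$-hierarchy. Then, for all $P_t$ and $Q_j$,*

$$
U_n^{\mathsf H}-U_n(\mathsf{SPAR})\le16\Big(\mathcal R_n(\mathcal F)+\frac M{\sqrt n}\Big)+\delta_L+8\sum_{\ell=1}^L\delta_{\ell-1}\sqrt{\frac{K_\ell}n}.
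$$

We first analyze routing. A request is *diverted at $w$* if it lies in $w$ and rule (b) is applied to it at $w$. A request is diverted at most once, and its slot then lies in $w$. A request that is never diverted receives a slot in its own leaf. Define

$$
D_v(t)=\#\{\text{requests in } v\text{ by time } t\}-\#\{\text{slots in } v\text{ with stamp}\le t\},\qquad D_v^*=\max_t|D_v(t)|.
$$

**Lemma 1.** *On every input, at most $2\sum_{v\text{ child of }w}D_v^*$ requests are diverted at $w$.*

*Proof.* Call a diversion at $w$ at time $t$ *early* if the stamp it removes there exceeds $t$, and *late* otherwise.

Consider an early diversion at time $t$ of a request lying in the child $v$. Every previous use of rule (b) at $w$ removed a stamp at least as large, hence larger than $t$. Since $T_v$ is now empty, all its entries with stamp at most $t$ were removed under rule (a). They were thus removed by distinct earlier requests that lie in $v$ and were not diverted at $w$. So at most $D_v(t)$ requests in $v$ have been diverted at $w$ by time $t$. Applying this to the last early diversion for each $v$ bounds the early diversions by $\sum_vD_v^*$.

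Now let $t$ be the time of the first late diversion. All entries then in the children's lists have stamps at most $t$, and every late diversion removes one of them. Consider a child $v$ with $T_v\ne\emptyset$ at that moment. The current request is not in $v$. The lists of $v$ and its non-root ancestors were nonempty at all earlier times. So each earlier request in $v$ reached $v$ by rule (a) and removed an earliest stamp, which was at most $t$. Therefore $|T_v|\le-D_v(t)$. Summing over $v$ bounds the late diversions by $\sum_vD_v^*$. ∎

*Proof of Theorem 1.* Fix a group $A$, and write $\lambda=\lambda^A$, $f=f_\lambda$ and $c=c_\lambda$.

*Step 1: the prices are nearly optimal for the whole sample.* Let $\mathcal D(\lambda')=\sum_j\lambda'_j+\sum_{s=1}^nf_{\lambda'}(\hat X_s)$, and let $\mathcal D_A$ be the objective in the Price step. Assignment duality gives

$$\mathrm{gap}_A:=\sum_{s=1}^nc(\hat X_s,\sigma(s))=\mathcal D(\lambda)-\min\mathcal D\le2\sup|\mathcal D-\mathcal D_A|.$$

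Set $\zeta_s=1$ on $A$ and $\zeta_s=-1$ on $A^c$. Then

$$(\mathcal D-\mathcal D_A)(\lambda')=\sum_s\zeta_sf_{\lambda'}(\hat X_s)+\Big(2-\frac n{|A^c|}\Big)\sum_{s\in A^c}f_{\lambda'}(\hat X_s).$$

The right side is unchanged when a constant is added to $f_{\lambda'}$, so we may take $f_{\lambda'}\in\mathcal F$. Its last term is then at most $M|\sum_s\zeta_s|$ in absolute value. If $A^c=\emptyset$, then directly $\mathrm{gap}_A\le2Mn=2M|\sum_s\zeta_s|$. Hence

$$\mathbb E\,\mathrm{gap}_A\le2n\mathcal R_n(\mathcal F)+2M\sqrt n. \tag{3}$$

*Step 2: replacing samples by customers.* Let $s(t)$ be the slot received in period $t\in A$. Let $\ell(t)$ be the depth at which that request is diverted, or $L$ if it is not diverted. The map $t\mapsto s(t)$ permutes $A$, so the prices cancel in the following difference. By (1) and (2),

$$
\sum_{s\in A}\varphi(\hat X_s,Y_{\sigma(s)})-\sum_{t\in A}\varphi(X_t,Y_{\sigma(s(t))})
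\le\sum_{t\in A}\big[f(\hat X_t)-f(X_t)\big]+4\,\mathrm{gap}_A+\sum_{t\in A}\delta_{\ell(t)}. \tag{4}
$$

*Step 3: expectations.* Condition on the coins, the supply, and the samples in $A^c$. This fixes $f$ and the hierarchy, while the variables $X_t,\hat X_t$ for $t\in A$ remain independent with laws $P_t$. The first sum on the right of (4) has mean zero.

Each $D_v$ is a martingale with final variance at most $2m_v$, where $m_v=\sum_{t\in A}P_t(v)$. Doob's inequality gives $\mathbb ED_v^*\le2\sqrt{2m_v}$. By Lemma 1 and Cauchy–Schwarz, the expected number of diversions at depth $\ell-1$ is at most $4\sqrt{2K_\ell|A|}$. Over both groups it is at most $8\sqrt{K_\ell n}$.

Add (4) over the two groups. The left side has expectation $n(U_n^{\mathsf H}-U_n(\mathsf{SPAR}))$, because the samples have the same law as the demands. Now apply (3). ∎

## 4 Optimal Regret Scaling of SPAR for Smooth Quality Functions

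### 4.1 Performance Guarantees for Quality Functions Smooth in Demand

**Definition 2.** Let $0<\alpha\le2$. The function $\varphi$ is *$\alpha$-smooth in demand* if $\mathcal X\subseteq\mathbb B_1$ and there are vectors $G(x,y)\in\mathbb B_1$ such that, for all $x,x'\in\mathcal X$ and $y\in\mathcal Y$,

$$|\varphi(x',y)-\varphi(x,y)-\langle G(x,y),x'-x\rangle|\le\|x'-x\|^\alpha. \tag{5}$$

*Smoothness in supply* is defined by exchanging the two arguments.

Condition (5) places no restriction on $\mathcal Y$. It implies $|\varphi(x',y)-\varphi(x,y)|\le6$, so we may take $M=6$.

**Proposition 2.** *Let $\varphi$ be $\alpha$-smooth in demand. Consider any family $(y_j,\lambda_j)$, possibly infinite, for which the maximum in (1) is attained at every $x$. For every $L\ge1$, $c_\lambda$ has a hierarchy with*

$$K_\ell=(321\cdot2^\ell)^d,\qquad\delta_\ell=18d\,2^{-\alpha\ell}.$$

The construction is explicit and appears in Appendix A. We run SPAR with it, taking the largest $L\ge1$ with $K_L\le n$, or $L=1$ if there is none.

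**Theorem 2.** *Let $\varphi$ be $\alpha$-smooth in demand. For all $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$,*

$$\mathrm{Reg}_n(\mathsf{SPAR})\le C_\alpha\,d\,\rho_n(d,\alpha).$$

The proof is in Appendix B.

**Corollary 1.** *Suppose all features lie in $\mathbb B_R$. For $\varphi=-\|x-y\|^p$ with $p\ge1$, SPAR has regret at most $C_pR^pd\,\rho_n(d,p\wedge2)$. For $\varphi=\langle x,y\rangle$, its regret is at most $CR^2d\,\rho_n(d,2)$.*

*Proof.* Rescale to $R=1$. For the dot product take $G=y$, and for $p=1$ take $G=0$. For $p>1$, the gradient of $\|z\|^p$ on $\mathbb B_2$ is bounded and $((p\wedge2)-1)$-Hölder, with constants depending only on $p$. So (5) holds after dividing $\varphi$ by such a constant. ∎

**Remark 1 (Dependence of constants).** CKKZ ask in their Remark 5 whether the exponential dependence on $d$ in their bound is necessary. It is not. Inequality (12) below, together with their Theorem 1, gives a polynomial constant for SOAR as well.

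The rates cannot be improved, even when the time-averaged demand is uniform.

**Theorem 3.** *Fix $d\ge1$. Let $\varphi=-\|x-y\|^p$ with $p\ge1$ and $\alpha=p\wedge2$, or let $\varphi=\langle x,y\rangle$ with $\alpha=2$. There are $\kappa>0$ and a uniform distribution $Q$ on a unit cube with the following property. For every $n\ge5^d$ there are $P_1,\dots,P_n$ with $\bar P=\mathrm{Uniform}([0,1]^d)$ such that, with i.i.d. supply from $Q$,*

$$\mathrm{Reg}_n(\pi)\ge\kappa\,\rho_n(d,\alpha)$$

*for every online policy $\pi$, including those that know the distributions.*

The proof is in Appendix C. For comparison, take the dot product with i.i.d. uniform demand and supply. CKKZ obtain $\tilde O(1/n)$ for $d\le2$, $O(n^{-2/3})$ for $d=3$, and $O(n^{-1/2})$ for $d=4$. So for $d\le4$, time variation strictly worsens the optimal rate even though $\bar P$ and $Q$ are unchanged.

### 4.2 Performance Guarantees for Quality Functions Smooth in Supply

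With a simulator, smoothness on the supply side also suffices. The demand space is then unrestricted, so quality may depend on time.

**Theorem 4.** *Let $\varphi$ be $\alpha$-smooth in supply, with $\mathcal Y\subseteq\mathbb B_1\subset\mathbb R^d$. There is a policy that uses $2n$ independent samples from each $P_t$ and has regret at most $C_\alpha d\,\rho_n(d,\alpha)$.*

The proof is in Appendix D.

Now suppose arrivals stop after a random number $N\le n$ of periods, and unused supply is worthless. The law of $N$ is known, $N$ is independent of everything else, and its value is revealed only when arrivals stop. Let $V(\pi)=\mathbb E\sum_{t\le N}\varphi(X_t,Y_{\pi_t})$.

**Corollary 2 (Random horizon).** *With the smoothness and sample access of Theorem 4, some policy $\pi$ satisfies*

$$\sup_{\pi'}V(\pi')-V(\pi)\le C_\alpha\,d\,n\,\rho_n(d,\alpha).$$

*The supremum is over online policies that know all the distributions.*

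*Proof.* Let $w_t=\mathbb P(N\ge t)$. A policy specifies what to do as long as arrivals continue, so it can be viewed as an $n$-period policy that is independent of $N$. Thus $V(\pi)=\mathbb E\sum_tw_t\varphi(X_t,Y_{\pi_t})$. Apply Theorem 4 to the demands $(w_t,X_t)$ and the quality $w\varphi(x,y)$, which is $\alpha$-smooth in supply. ∎

**Remark 2 (Dummy units).** As in CKKZ, scarce supply can be padded to $n$ units with a dummy type representing rejection. Definition 2 allows arbitrary feature sets. We can therefore shrink the real features into $\mathbb B_{1/2}$ and place the dummy on the unit sphere, with $G=0$ there. This changes the bounds by a factor depending only on $\sup|\varphi|$.

## 5 Conclusion and Future Research

For independent demands, one sample per period gives the optimal worst-case regret rate for $-\|x-y\|^p$ and $\langle x,y\rangle$ in every dimension. Full knowledge of the distributions does not improve this rate.

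We have not bounded running time. SPAR solves only three offline problems, but locating a demand in its hierarchy involves $d$-dimensional integrals, and a simpler construction would be useful. We also do not know whether one sample per period suffices in Theorem 4.

# Appendix

We use the standard volume bound: an $h$-separated subset of a ball of radius $r$ has at most $(1+2r/h)^d$ points, and a maximal such subset is an $h$-net.

## A Proof of Proposition 2

Write $f=f_\lambda$ and $c=c_\lambda$. We attach a log-concave measure to each demand point and show that close measures force (2). We then cluster these measures at all scales at once.

### A.1 Convexification

For $0<h\le1$ define

$$
g(x)=h^{2-\alpha}f(x)+\|x\|^2,\qquad g^*(\eta)=\sup_{x\in\mathcal X}[\langle x,\eta\rangle-g(x)],\qquad V_x(\eta)=\frac{g(x)+g^*(\eta)-\langle x,\eta\rangle}{h^2}.
$$

For $x\in\mathcal X$, the function $V_x$ is finite, convex and nonnegative.

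**Lemma A.1.** *The vector $\eta(x,j)=h^{2-\alpha}G(x,y_j)+2x$ lies in $\mathbb B_3$, and $V_x(\eta(x,j))\le1+h^{-\alpha}c(x,j)$.*

*Proof.* The first claim is immediate. Let $x'\in\mathcal X$ and $r=\|x'-x\|$. By (1) and (5),

$$f(x')\ge f(x)-c(x,j)+\langle G(x,y_j),x'-x\rangle-r^\alpha.$$

Multiply by $h^{2-\alpha}$, use $h^{2-\alpha}r^\alpha\le h^2+r^2$, and add the identity $\|x'\|^2=\|x\|^2+2\langle x,x'-x\rangle+r^2$. This gives

$$g(x')\ge g(x)+\langle\eta(x,j),x'-x\rangle-h^2-h^{2-\alpha}c(x,j).$$

Rearrange and take the supremum over $x'$. ∎

For $x\in\mathbb R^d$, let $\mu_x$ be the probability measure on $\mathbb B_3$ with density proportional to $\exp\big((\langle x,\eta\rangle-g^*(\eta))/h^2\big)$. For $x\in\mathcal X$, this density is proportional to $e^{-V_x}$.

**Lemma A.2.** *Let $x,x'\in\mathcal X$ satisfy $\|x-x'\|\le h$ and $\mathrm{TV}(\mu_x,\mu_{x'})\le1/10$. Then $c(x',j)\le5c(x,j)+18dh^\alpha$ for every $j$.*

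*Proof.* The function $\xi=\log(d\mu_{x'}/d\mu_x)$ is affine, with gradient $(x'-x)/h^2$. Let $E=\{\eta\in\mathbb B_3:|\xi(\eta)|\le1\}$. Comparing the two measures on $\{\xi>1\}$ and on $\{\xi<-1\}$ gives

$$\mu_x(E^c)\le\frac1{10}\Big(\frac1{e-1}+\frac1{1-e^{-1}}\Big)<\frac14.$$

Fix $\eta\in\mathbb B_3$ and put $s=1/(2d+2V_x(\eta))$. Convexity and nonnegativity give $V_x((1-s)z+s\eta)\le V_x(z)+sV_x(\eta)$. By a change of variables,

$$\mu_x\big((1-s)E+s\eta\big)\ge(1-s)^de^{-sV_x(\eta)}\mu_x(E)\ge\big(1-sd-sV_x(\eta)\big)\mu_x(E)>\frac38.$$

This set therefore meets $E$. So some $z\in E$ has $|(1-s)\xi(z)+s\xi(\eta)|\le1$, whence $|\xi(\eta)|\le2/s$. The same argument applies with $x$ and $x'$ exchanged, so

$$|\xi(\eta)|\le4d+4\min\{V_x(\eta),V_{x'}(\eta)\}\qquad(\eta\in\mathbb B_3). \tag{6}$$

Choose $j'$ with $c(x',j')=0$, and put $\eta=\eta(x,j)$ and $\eta'=\eta(x',j')$. By (1) and (5),

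$$
\begin{aligned}
c(x',j)-c(x,j)&\le[\varphi(x',y_{j'})-\varphi(x,y_{j'})]-[\varphi(x',y_j)-\varphi(x,y_j)]\\
&\le\langle G(x',y_{j'})-G(x,y_j),x'-x\rangle+2h^\alpha\\
&\le h^{\alpha-2}\langle\eta'-\eta,x'-x\rangle+2h^\alpha\\
&=h^\alpha\big(\xi(\eta')-\xi(\eta)+2\big).
\end{aligned}
$$

By (6) and Lemma A.1, $|\xi(\eta')|\le4d+4$ and $|\xi(\eta)|\le4d+4+4h^{-\alpha}c(x,j)$. Since $8d+10\le18d$, the lemma follows. ∎

### A.2 Nested Cells

Let $h_k=2^{-k}$, and let $\mu_{k,x}$ be the measure above at scale $h_k$. Write $m_k(x)$ for its mean, and put $\Delta_k(x,x')=\mathrm{TV}(\mu_{k,x},\mu_{k,x'})$. The map $m_k$ is the gradient of a smooth convex function, namely $h_k^2$ times the logarithm of the normalizing constant.

The two Kullback–Leibler divergences between $\mu_{k,x}$ and $\mu_{k,x'}$ sum to $h_k^{-2}\langle x-x',m_k(x)-m_k(x')\rangle$. Pinsker's inequality therefore gives

$$4h_k^2\Delta_k(x,x')^2\le\langle x-x',m_k(x)-m_k(x')\rangle. \tag{7}$$

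For $1\le\ell\le L$ define

$$\Phi_\ell(x)=x+\sum_{k=1}^\ell2^{k-\ell}m_k(x).$$

This is the gradient of a smooth, strongly convex function, so it is a homeomorphism of $\mathbb R^d$. It maps $\mathbb B_2$ into $\mathbb B_8$.

Suppose $\|\Phi_\ell(x)-\Phi_\ell(x')\|\le h_\ell/20$, and let $r=\|x-x'\|$. Taking the inner product with $x-x'$ and using (7),

$$r^2+4\sum_{k\le\ell}2^{k-\ell}h_k^2\Delta_k(x,x')^2\le rh_\ell/20.$$

Since $rh_\ell/20-r^2\le h_\ell^2/1600$, it follows that

$$\|x-x'\|\le\frac{h_\ell}{20},\qquad\Delta_k(x,x')\le\frac{2^{-(\ell-k)/2}}{80}\quad(1\le k\le\ell). \tag{8}$$

Fix an $(h_\ell/20)$-net of $\mathbb B_8$ with at most $(1+320/h_\ell)^d\le K_\ell$ points. For $x\in\mathcal X$ put $x^{(L+1)}=x$. For $\ell=L,\dots,1$, let $x^{(\ell)}$ be the preimage under $\Phi_\ell$ of the net point nearest to $\Phi_\ell(x^{(\ell+1)})$.

By induction, all these points lie in $\mathbb B_2$, and (8) applies to each pair $x^{(\ell+1)},x^{(\ell)}$. Summing over $\ell\ge k$,

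$$\|x-x^{(k)}\|\le\frac{h_k}{10},\qquad\Delta_k(x,x^{(k)})\le\frac1{80(1-2^{-1/2})}<\frac1{20}.$$

Let $\mathcal C_k$ consist of the fibers of the map $x\mapsto x^{(k)}$. These partitions are nested, and $|\mathcal C_k|\le K_k$. Two points in one cell satisfy the hypotheses of Lemma A.2 at scale $h_k$, which proves (2) for $k\ge1$. At the root, $c(x',j)\le c(x,j)+12$, and $12\le\delta_0$. Every step of the construction is measurable in $f$. ∎

## B Proof of Theorem 2

We always have $\mathrm{Reg}_n\le12$ and $\rho_n\ge(\log2)\,n^{-\alpha/d}$. If $K_1>n$, then $n^{-\alpha/d}\ge642^{-2}$, and both the theorem and (12) below are trivial. So assume $K_L\le n<K_{L+1}$, which gives $2^{-L}\le642\,n^{-1/d}$. Then

$$S_n:=2^{-\alpha L}+\sum_{\ell=0}^L2^{-\alpha\ell}\sqrt{K_\ell/n}\le C_\alpha\rho_n(d,\alpha). \tag{9}$$

To see this, note that the sum is geometric with ratio $2^{d/2-\alpha}$. If $d>2\alpha$, it is at most $C_\alpha$ times its last term, and that term is at most $2^{-\alpha L}$. If $d\le2\alpha$, then $d\le4$, so the first term is at most $Cn^{-1/2}$. The terms then decay geometrically when $d<2\alpha$. When $d=2\alpha$, there are $O(\log n)$ equal terms.

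**Lemma B.1.** *For $0<h\le1$, the class $\mathcal F$ has a $5h^\alpha$-net in the uniform norm whose cardinality has logarithm at most $Cd(9/h)^d$.*

*Proof.* For $f\in\mathcal F$, take $g$ as in Appendix A.1 and define

$$\bar g(x)=\max_{\eta\in\mathbb B_3}[\langle x,\eta\rangle-g^*(\eta)],\qquad\psi(z)=\min_{x\in\mathbb R^d}\big[\bar g(x)+\tfrac12\|x-z\|^2\big].$$

The function $\bar g$ is convex and $3$-Lipschitz. By Lemma A.1, $g-h^2\le\bar g\le g$ on $\mathcal X$. Its Moreau envelope $\psi$ is convex, has a $1$-Lipschitz gradient with values in $\mathbb B_3$, and satisfies $|\psi|\le C$ on $\mathbb B_4$. Moreover,

$$\bar g(x)=\max_{z\in\mathbb B_4}\big[\psi(z)-\tfrac12\|x-z\|^2\big]\qquad(x\in\mathbb B_1), \tag{10}$$

with the maximum attained at any $z\in x+\partial\bar g(x)$.

Let $Z$ be a maximal $h$-separated subset of $\mathbb B_4$, so $|Z|\le(9/h)^d$. Since $\mathbb B_4$ is connected, we can order $Z$ so that each $z_i$ after the first is within $2h$ of some earlier $z_k$. At $z_i$, record the multiple $a_i$ of $h^2$ nearest to $\psi(z_i)$, and the point $b_i\in Z$ nearest to $\nabla\psi(z_i)$. Then

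$$\|b_i-b_k\|\le4h,\qquad|a_i-a_k-\langle b_k,z_i-z_k\rangle|\le5h^2.$$

So there are at most $Ch^{-2}|Z|$ choices for the first pair $(a_1,b_1)$, and at most $11\cdot9^d$ for each later pair. The logarithm of the number of records is at most $Cd(9/h)^d$.

Two envelopes with the same record differ by at most $4h^2$ on $\mathbb B_4$, by first-order expansion at the nearest $z_i$. By (10), the corresponding functions $g$ differ by at most $5h^2$. The functions $f$ therefore differ by at most $5h^\alpha$. Keep one $f$ for each record. ∎

For $f\in\mathcal F$ let $f^c(y)=\sup_x[\varphi(x,y)-f(x)]$, and let $\mathcal F^c$ be the class of these functions. They are bounded by $12$. The map $f\mapsto f^c$ does not increase uniform distances, so Lemma B.1 also holds for $\mathcal F^c$.

For either class, let $f_\ell$ be the net point for $f$ at scale $2^{-\ell}$, and write

$$f=f_0+\sum_{\ell=1}^L(f_\ell-f_{\ell-1})+(f-f_L).$$

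The $\ell$-th increment has norm at most $25\cdot2^{-\alpha\ell}$ and ranges over at most $\exp(CdK_\ell)$ functions. By Massart's lemma, a class of $m$ functions bounded by $b$ has $\mathcal R_n\le b\sqrt{2\log(2m)/n}$. Hence

$$\mathcal R_n(\mathcal F)+\mathcal R_n(\mathcal F^c)\le C\sqrt d\,S_n. \tag{11}$$

Theorem 1, Proposition 2, (9) and (11) now give $U_n^{\mathsf H}-U_n(\mathsf{SPAR})\le C_\alpha d\rho_n$.

It remains to compare the two benchmarks. For each realization, assignment duality provides $f\in\mathcal F$ such that the optimal total value is at least $\sum_tf(X_t)+\sum_jf^c(Y_j)$. For every $f$, we also have $U^{\mathsf F}\le\int f\,d\bar P+\int f^c\,d\bar Q$. Subtract, take suprema over $f$, and symmetrize, which needs only independence of the summands. We obtain

$$U^{\mathsf F}-U_n^{\mathsf H}\le2\mathcal R_n(\mathcal F)+2\mathcal R_n(\mathcal F^c)\le C_\alpha\sqrt d\,\rho_n(d,\alpha). \tag{12}$$

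Adding the two bounds proves the theorem. ∎

## C Proof of Theorem 3

The instance contains, at every scale, many cubes whose demand is still uncertain after all demand in their surroundings has ended.

**The instance.** Let $L\ge1$ be the largest integer with $5^{dL}\le n$. Words of length $\ell$ over the alphabet $\{0,\dots,4\}^d$ index the base-5 subcubes of $[0,1]^d$ of side $5^{-\ell}$. Call the two letters $(1,1,\dots,1)$ and $(3,1,\dots,1)$ *special*. The *pattern* of a word is obtained by replacing each special letter by $\star$. Order patterns lexicographically, with $\star$ as the last symbol.

The first $n-5^{dL}$ demands are uniform on $[0,1]^d$. Index the remaining periods by the words of length $L$, sorted by pattern. In each such period, demand is uniform on the union of the cubes whose words have that period's pattern. A pattern with $k$ stars has $2^k$ periods and $2^k$ cubes, so $\bar P$ is uniform.

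We show that, for any supply independent of demand and any online policy,

$$\frac1n\mathbb E\sum_t\|X_t-Y_{\pi_t}\|^\alpha\ge\kappa\,\rho_n(d,\alpha). \tag{13}$$

**One cube.** Take a word of length $\ell\in\{1,\dots,L\}$ that ends in a special letter and has $k$ special letters in all. Let $H$ be its cube, and put $h=5^{-\ell}$ and $m=5^{d(L-\ell)}$. Let $2H$ and $3H$ be the concentric open cubes of sides $2h$ and $3h$. We ignore the null event that a demand falls on a cube boundary.

The periods whose pattern begins with the pattern of this word form a consecutive *window* of length $2^km$. The number of demands in $H$ during the window is $W\sim\mathrm{Bin}(2^km,2^{-k})$, and no demand falls in $H$ afterwards.

The set $3H\setminus H$ is covered by siblings of $H$ whose last letter is not special. Since $\star$ comes last, all demand in these siblings arrives before the window.

Let $S$ be the number of supply units left in $2H$ when the window opens. It is independent of $W$.

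- If $W>S$, at least $W-S$ demands in $H$ receive supply from outside $2H$.
- If $S>W$, at least $S-W$ supply units in $2H$ go to demands outside $3H$.

Either way, at least $|W-S|$ matched pairs have length at least $h/2$.

Let $W'$ be an independent copy of $W$. Then $Z=W-W'$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and its variance is $v=2m(1-2^{-k})\ge m\ge1$. Hence $\mathbb EZ^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt m/2$. Therefore

$$\mathbb E|W-S|\ge\tfrac12\mathbb E|Z|\ge\sqrt m/4.$$

**All cubes and scales.** There are $2\cdot5^{d(\ell-1)}$ such cubes at level $\ell$, and their doubles $2H$ are disjoint. At a given level, a matched pair is thus counted at most twice, once through each endpoint. So

$$\mathbb E\,\#\{t:\|X_t-Y_{\pi_t}\|\ge5^{-\ell}/2\}\ge\tfrac14\,5^{-d}\,5^{d(L+\ell)/2}.$$

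For every $r\ge0$,

$$r^\alpha\ge(1-5^{-\alpha})\sum_{\ell=1}^L(5^{-\ell}/2)^\alpha\,\mathbf 1\{r\ge5^{-\ell}/2\}.$$

Since $5^{dL}>5^{-d}n$, the left side of (13) is at least a constant times $n^{-1/2}\sum_{\ell=1}^L5^{\ell(d/2-\alpha)}$. This proves (13) in all three regimes.

**From distance to regret.** For $p\le2$, take $Q=\bar P$. Then $U^{\mathsf F}=0$, and the regret is the left side of (13). With the same $Q$, the dot-product regret is half the regret for $p=2$, since $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$.

For $p>2$, let $Y_j=Y_j'-a$, where the $Y'_j$ are i.i.d. uniform on $[0,1]^d$ and $\|a\|=2\sqrt d$. The translation coupling gives $U^{\mathsf F}\ge-\|a\|^p$. The Hessian of $\|z\|^p$ is at least $2I$ where $\|z\|\ge1$. Hence, for $\|u\|\le\sqrt d$,

$$\|a+u\|^p\ge\|a\|^p+p\|a\|^{p-2}\langle a,u\rangle+\|u\|^2.$$

Apply this to $u_t=X_t-Y'_{\pi_t}$. Every supply unit is used and $\bar P$ is uniform, so $\mathbb E\sum_tu_t=0$. The regret is therefore at least $\frac1n\mathbb E\sum_t\|u_t\|^2$. Now use (13) with $\alpha=2$ and supply $Y'$. ∎

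## D Proof of Theorem 4

We use Appendices A and B with demand and supply exchanged, including in the normalization of $\varphi$. Thus $\mathcal F$ now consists of functions on $\mathcal Y$, and $\mathcal F^c$ of functions on $\mathcal X$. As before, we may assume $K_L\le n<K_{L+1}$.

A *scenario* is an independent draw from $P_1\times\dots\times P_n$. Scenarios are always optimally assigned to the full initial supply, by one fixed rule.

**The policy.**

1. Draw a scenario $\hat X$, and let $u_s$ be optimal dual values for its demands. Put
$$\lambda(y)=\max_s[\varphi(\hat X_s,y)-u_s],\qquad f(x)=\sup_y[\varphi(x,y)-\lambda(y)],$$
and $c(x,y)=f(x)+\lambda(y)-\varphi(x,y)$. Shift $u$ by a constant so that $\lambda\in\mathcal F$, and hence $f\in\mathcal F^c$.
2. Since $f(\hat X_s)\le u_s$, we have $\lambda(y)=\max_{x\in\mathcal X}[\varphi(x,y)-f(x)]$, with the maximum attained. Use Proposition 2 to build a hierarchy on $\mathcal Y$. It satisfies $c(x,y')\le5c(x,y)+\delta_\ell$ for all $x$ whenever $y,y'$ share a cell at depth $\ell$.
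3. For each $j$, draw a fresh scenario and let $\tau_j$ be the period assigned to unit $j$. Make unit $j$ a slot with location $Y_j$ and stamp $\tau_j$.
4. In period $t$, complete $X_t$ to a scenario with fresh samples for all other periods. Let $J_t$ be the unit assigned to period $t$. Route a request located at $Y_{J_t}$, and give $X_t$ the resulting unit $\pi_t$.

This uses $1+n+(n-1)=2n$ samples from each $P_t$.

**Diversions.** Given the supply, the variables $J_t$ and $\tau_j$ are mutually independent and independent of $\hat X$. They satisfy $\mathbb P(J_t=j)=\mathbb P(\tau_j=t)$. In particular $\sum_t\mathbb P(J_t=j)=1$, and the two counts in $D_v(t)$ have equal means.

Condition also on $\hat X$, and let $m_v$ be the number of supply units in the cell $v$. By Doob's inequality, the request count has expected maximal deviation from its mean at most $2\sqrt{m_v}$. For the stamp count, symmetrize, sort the stamps, and apply Doob's inequality to the signs; this gives $4\sqrt{m_v}$. So $\mathbb ED_v^*\le6\sqrt{m_v}$. By Lemma 1, the expected number of diversions at depth $\ell-1$ is at most $12\sqrt{K_\ell n}$.

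**Value.** By construction,

$$\mathbb E\sum_t\varphi(X_t,Y_{J_t})=nU_n^{\mathsf H},\qquad\mathbb E\sum_t\lambda(Y_{J_t})=\mathbb E\sum_j\lambda(Y_j)=\mathbb E\sum_t\lambda(Y_{\pi_t}).$$

Consequently,

$$
\begin{aligned}
n\big(U_n^{\mathsf H}-U_n(\pi)\big)&=\mathbb E\sum_t\big[c(X_t,Y_{\pi_t})-c(X_t,Y_{J_t})\big]\\
&\le4\,\mathbb E\sum_tc(X_t,Y_{J_t})+n\delta_L+12\sum_{\ell=1}^L\delta_{\ell-1}\sqrt{K_\ell n}.
\end{aligned}
$$

By dual optimality, $\sum_sf(\hat X_s)+\sum_j\lambda(Y_j)$ is at most the optimal value for $\hat X$, whose mean is $nU_n^{\mathsf H}$. Symmetrization then gives

$$
\mathbb E\sum_tc(X_t,Y_{J_t})=\mathbb E\Big[\sum_tf(X_t)+\sum_j\lambda(Y_j)\Big]-nU_n^{\mathsf H}\le\mathbb E\sum_t\big[f(X_t)-f(\hat X_t)\big]\le2n\mathcal R_n(\mathcal F^c).
$$

The theorem now follows from (9), (11) and (12). ∎
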